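\documentclass[pra,twocolumn]{revtex4-1}
\usepackage{amsmath,amssymb}

\newcommand{\ket}[1]{| #1 \rangle}
\newcommand{\bra}[1]{\langle #1 |}
\newcommand{\tr}{{\rm Tr}}
\newcommand{\En}{{\rm En}}
\newcommand{\ii}{{\rm i}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\FF}{\mathbb{F}_2}
\newcommand{\stmt}[1]{\par\medskip\noindent{\bf #1}}
\newcommand{\pf}{\par\medskip\noindent{\em Proof:} }
\newcommand{\done}{\hfill$\square$\par\medskip}

\begin{document}

\title{The cost of strict-completeness in quantum-state tomography with Pauli settings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A measurement is rank-$r$ complete if its outcome probabilities single out almost every rank-$r$ state among the states of rank at most $r$, and strictly-complete if they single it out among all states. With unrestricted bases, $4r+1$ bases achieve the stronger property on $n$ qubits. We show that linear scaling is impossible with fixed Pauli settings, in which each qubit is measured along $X$, $Y$ or $Z$. For every $n$ and every $r<2^n$, strict-completeness requires $\Omega(r\log r)$ settings, even though a failure set of measure zero is allowed. In contrast, $16r-1$ settings are rank-$r$ complete when $n\geq12r$, so the two notions differ in cost by an unbounded factor. The lower bound rests on the fact that any $m$ settings give uniform statistics on some stabilizer code of dimension ${\cal O}(m/\log m)$. We also show that ${\cal O}(r^{\log_2 3})$ settings are strictly-complete for every $n$. For pure states and all sufficiently large $n$, the minimal number of Pauli settings in a strictly-complete measurement is exactly six.
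\end{abstract}

\maketitle

\section{Introduction}
Quantum-state tomography (QST) needs far fewer measurement settings when the state is known to have low rank. This prior information can be used in two ways. A rank-$r$ {\em complete} measurement identifies a state among the states of rank at most $r$. A rank-$r$ {\em strictly-complete} measurement identifies it among all states, so that a convex program can recover it. Baldwin, Deutsch and Kalev~\cite{BDK} studied both notions, allowing in each a failure set of measure zero. They constructed $4r+1$ strictly-complete bases for $n$ qubits, and concluded that the stronger notion is as efficient as the weaker one.

Those bases contain entangled vectors, whereas many experiments measure each qubit separately. Ref.~\cite{BDK} examined local measurements numerically. On three to six qubits, six random product bases recovered all tested pure states, and at most $10$ and $15$ did so for ranks two and three. This suggests that local measurements, too, might be strictly-complete with a number of bases linear in $r$ and independent of $n$.

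Rigorous results for local measurements mostly concern pure states. Almost every pure state can be reconstructed from $2n+1$ product bases~\cite{Pereira,Verdeil,Avella}, and there is numerical evidence that four suffice when purity is assumed~\cite{Verdeil}. Generic product observables are rank-$r$ complete in near-minimal number, but each of them needs a setting of its own~\cite{KechWolf}. Other work minimizes the number of copies used for tomography~\cite{Grewal} or certification~\cite{HPS,TwoBases,Cao}. When a failure set is allowed and $n$ is large, we know of no earlier lower bound on the number of Pauli settings that exceeds the linear order given by counting parameters.

We obtain three results for fixed, nonadaptive Pauli settings and exact probabilities.

(i) Strict-completeness needs $\Omega(r\log r)$ settings whenever $r<2^n$, while completeness needs only ${\cal O}(r)$ when $n\geq 12r$. The equal efficiency of the two notions therefore does not extend to Pauli measurements.

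(ii) The cost of strict-completeness is nevertheless bounded independently of $n$, by $18\,r^{\log_23}$.

(iii) For $r=1$ and sufficiently large $n$, six settings are necessary and sufficient for strict-completeness.

Section~\ref{sec:def} gives the definitions and explains how a stabilizer code can obstruct strict-completeness. Section~\ref{sec:lower} proves the superlinear lower bound. Section~\ref{sec:build} contains the constructions and the result for pure states, and Sec.~\ref{sec:concl} concludes. Two longer proofs are placed in the appendices.

\section{Informational completeness with Pauli settings}\label{sec:def}
Let $d=2^n$. We identify the $n$-qubit Pauli operators, up to phase, with the vectors of $V=\FF^{2n}$. Multiplication becomes addition, and the symplectic form $[u,v]$ vanishes exactly when $u$ and $v$ commute. A subspace is {\em isotropic} if its elements commute. An isotropic subspace $S$ of dimension $n-k$ defines, after a choice of signs, a stabilizer code of dimension $2^k$~\cite{Gottesman}.

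A {\em setting} is a string $s\in\{X,Y,Z\}^n$. Let $\Lambda_s\subset V$ be the $n$-dimensional subspace of operators obtained from $s$ by replacing some letters with the identity. For a family of settings put
\begin{equation}
D=\bigcup_s\Lambda_s .
\end{equation}
The outcome probabilities of a state $\rho$ are equivalent to the numbers $\tr(P\rho)$, $P\in D$, which we call the {\em data} of $\rho$. They include the trace, so we work with unnormalized positive semidefinite (PSD) matrices.

\stmt{Definition 1~\cite{BDK}:} A family of settings is {\em rank-$r$ complete} if, for almost every $\Psi\in\CC^{d\times r}$, no other PSD matrix of rank $\leq r$ has the same data as $\rho=\Psi\Psi^\dagger$. It is {\em rank-$r$ strictly-complete} if, for almost every $\Psi$, no other PSD matrix of any rank has the same data.
\medskip

One pair of indistinguishable states says nothing about these properties, since it may lie in the failure set. Our lower bounds exhibit open sets of failing states. Call an isotropic subspace $S$ {\em hidden} if $S\cap D=\{0\}$.

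\stmt{Lemma 1:} If there is a hidden subspace of dimension $n-k$ and $2^k\leq r<d$, the family is not rank-$r$ strictly-complete.
\pf The matrix $\sigma(\rho)=d^{-1}\sum_{P\in D}\tr(P\rho)P$ has the same data as $\rho$. If $\rho_0$ is the normalized projector onto the code, then $\sigma(\rho_0)=I/d$. Write $\rho_0=\Psi_0\Psi_0^\dagger$ with $\Psi_0\in\CC^{d\times r}$. For all $\Psi$ near $\Psi_0$, the matrix $\sigma(\Psi\Psi^\dagger)$ is positive definite, and hence differs from $\Psi\Psi^\dagger$.\done

\section{The cost of strictly-complete measurements}\label{sec:lower}
\stmt{Theorem 1 (superlinear lower bound):} There is an absolute constant $k_0$ with the following property. If $n>k\geq k_0$, every family of $m\leq k2^k/1000$ settings on $n$ qubits has a hidden subspace of dimension $n-k$. Consequently, there is an absolute constant $c>0$ such that, for all $n$ and all $r<2^n$, a rank-$r$ strictly-complete family has at least $c\,r\log r$ settings.
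\medskip

The second statement follows from the first and Lemma~1 with $k=\lfloor\log_2r\rfloor$. Small ranks are absorbed in $c$.

A random isotropic subspace of dimension $n-k$ contains on average at most $m/2^k$ nonzero elements of $D$. A union bound therefore stops at $m\approx2^k$. Without using locality one cannot do better. Indeed, $2^{k+1}+1$ mutually unbiased stabilizer bases on $k+1$ qubits, with $Z$ measured on the others, cover a subspace of dimension $n+k+1$, which meets every subspace of dimension $n-k$ nontrivially. We show that a union of local subspaces $\Lambda_s$ is far from being closed under addition. The number of its elements in a random code then behaves like a Poisson variable, and vanishes with positive probability.

\subsection{Additive relations among measured operators}
The additive energy $\En(D)$ is the number of quadruples in $D^4$ with sum zero. The trivial bound is $|D|^3\leq8^nm^3$. Locality saves a power of $m$, uniformly in $n$.

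\stmt{Lemma 2:} For any $m$ settings on $n$ qubits, $\En(D)\leq8^nm^{2.96}$.
\medskip

The proof, in Appendix~\ref{app:energy}, is an induction on the qubits in the manner of the energy bound of Kane and Tao for subsets of the cube~\cite{KaneTao}.

\subsection{Proof of Theorem 1}
Throughout, $k$ is sufficiently large. Put
\begin{gather*}
g=k/1000,\quad h=n-k,\quad Q=2^{n+k},\quad \eta=2^{-k/70},\\
D^*=D\setminus\{0\},\qquad \mu=|D^*|/Q\leq g .
\end{gather*}
Let $S$ be uniformly distributed among the isotropic subspaces of dimension $h$. The symplectic group acts transitively on linearly independent commuting $j$-tuples. For $j\leq h$, a given such tuple therefore lies in $S$ with probability
\begin{equation}\label{eq:pi}
\pi_j=\prod_{i=0}^{j-1}\frac{2^h-2^i}{2^{2n-i}-2^i}
=\frac{2^{j(j-1)/2}}{Q^j}\,\beta_j ,
\end{equation}
where $1-2^{j-h}\leq\beta_j\leq1$. If $\mu<1$, then $|D^*|\pi_1<1$ and some $S$ is hidden. We may thus assume $|D^*|\geq Q$.

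Lemma~2 gives
\begin{equation}
\En(D)\leq Q^3g^{2.96}\,2^{-0.04k}\leq Q^3\,2^{-k/30}.
\end{equation}
We use this twice, each time with the Cauchy--Schwarz inequality. First, $\En(D)\geq|D|^4/4^n\geq Q^32^{-h}$, so
\begin{equation}\label{eq:h}
h\geq k/30 .
\end{equation}
Second, since $|D|\leq gQ$, for every $w\in V$ the number of triples in $D^3$ with sum $w$ is at most
\begin{equation}\label{eq:triples}
\sqrt{|D|\,\En(D)}\leq\eta Q^2 .
\end{equation}
Fix an odd integer $q$ with $10g\leq q\leq10g+2$. Then $q\leq h$ and $4^q\leq2^k$.

{\em Commuting tuples.} Let $C_j$ count the ordered $j$-tuples of pairwise commuting elements of $D^*$, with repetitions allowed. Put $c_j=2^{j(j-1)/2}C_j/|D^*|^j$, so that $c_0=c_1=1$. Let $F(y)=\sum_{u\in D^*}(-1)^{[u,y]}$. A commuting tuple $(v_1,\ldots,v_j)$ has exactly
\begin{equation}
2^{-j}\sum_{\omega\in\FF^j}F(\omega_1v_1+\cdots+\omega_jv_j)
\end{equation}
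extensions by one more element. After summing over tuples, the term $\omega=0$ contributes $2^{-j}|D^*|C_j$. For $\omega\neq0$, choose $i$ with $\omega_i=1$ and fix the other $j-1$ entries. Parseval's identity $\sum_yF(y)^2=4^n|D^*|$ implies $\sum_{v\in D^*}|F(v+w)|\leq2^n|D^*|$ for every $w$. Hence
\begin{equation}
\bigl|C_{j+1}-2^{-j}|D^*|C_j\bigr|\leq2^n|D^*|C_{j-1}.
\end{equation}
Since $|D^*|\geq Q$, this gives $|c_{j+1}-c_j|\leq2^{2j-1-k}c_{j-1}$. By induction,
\begin{equation}\label{eq:cj}
|c_j-1|\leq4^j2^{-k}\leq1\qquad(j\leq q).
\end{equation}

Call a commuting tuple {\em degenerate} if the sum of some two or more of its entries lies in $D$. To count these, choose the set of positions involved and two positions in it. Then choose the other $j-2$ entries and apply Eq.~\eqref{eq:triples}. The number of degenerate $j$-tuples, for $2\leq j\leq q$, is at most
\begin{equation}\label{eq:deg}
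2^jC_{j-2}\,\eta Q^2\leq\tfrac14\,8^j\eta\;2^{-j(j-1)/2}|D^*|^j .
\end{equation}

{\em Inclusion--exclusion.} To avoid linearly dependent sets we use Whitney's broken-circuit cancellation~\cite{Whitney}. Order $D^*$ arbitrarily. Call $\{v_1<\cdots<v_j\}\subset D^*$ {\em admissible} if it is commuting and linearly independent, and each $v_i$ is the least element of $D^*\cap{\rm span}(v_i,\ldots,v_j)$. The empty set is admissible. Let $N_j$ be the number of admissible $j$-sets contained in $S$.

If $S$ is hidden, then $\sum_{j\leq q}(-1)^jN_j=1$. Otherwise, let $v_0$ be the least element of $S\cap D^*$. An admissible subset of $S$ that omits $v_0$ cannot have $v_0$ in its span. Adjoining $v_0$ is therefore a bijection from the admissible subsets of $S$ that omit $v_0$ to those that contain it. In the alternating sum everything cancels except the $q$-sets that omit $v_0$, and these count negatively. Thus
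\begin{equation}\label{eq:bonf}
\Pr[S\text{ is hidden}]\geq\sum_{j=0}^q(-1)^j\,\mathbb{E}N_j .
\end{equation}

The entries of a nondegenerate tuple are independent, and their span contains no other element of $D^*$. They therefore form an admissible set. So $j!$ times the number of admissible $j$-sets lies between the number of nondegenerate tuples and $C_j$. Equations~\eqref{eq:pi}, \eqref{eq:h}, \eqref{eq:cj} and~\eqref{eq:deg} now give, for $1\leq j\leq q$,
\begin{equation}
\Bigl|\mathbb{E}N_j-\frac{\mu^j}{j!}\Bigr|\leq\frac{\mu^j}{j!}\bigl(2^j+4^j+\tfrac148^j\bigr)\eta\leq\frac{(8\mu)^j}{j!}\,\eta .
\end{equation}
By Taylor's theorem, the right side of Eq.~\eqref{eq:bonf} is at least
\begin{equation}
e^{-\mu}-\frac{\mu^{q+1}}{(q+1)!}-\eta e^{8\mu}\geq e^{-g}-e^{-10g}-e^{-1.9g}.
\end{equation}
Here we used $\mu^{q+1}/(q+1)!\leq(e/10)^{10g}$ and $\eta\leq e^{-9.9g}$. The last expression is positive for large $k$, so a hidden subspace exists.\done

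\section{Building complete and strictly-complete Pauli measurements}\label{sec:build}
Both constructions split the qubits into a block of $t$ qubits, of dimension $a=2^t$, and a remainder of $b=n-t$ qubits. The remainder is measured entirely in $Z$ or entirely in $X$. Comparing conditional states in two conjugate bases is an established idea. It underlies vectorial phase retrieval~\cite{Raz} and the two-basis certification test of Ref.~\cite{TwoBases}. Recovering the range of a state from the ranges of its blocks also appears in Ref.~\cite{Sofi}.

We write a vector as $\phi=(\phi_z)_{z\in\FF^b}$ with $\phi_z\in\CC^a$, and put $\hat\phi_x=\sum_z(-1)^{x\cdot z}\phi_z$. The same notation applies to matrices. {\em Generic} means outside a proper real-algebraic subset. We repeatedly use the fact that the generic rank of a matrix of rational functions is at least its rank at any point where it is defined.

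An {\em information set} of a subspace $K\subset\CC^a$ is a set $T$ of coordinates such that the restriction $K\to\CC^T$ is an isomorphism.

\stmt{Lemma 3:} Suppose $K\subset\CC^a$ has two disjoint information sets. For generic diagonal matrices $(\Delta_z)_{z\in\FF^b}$, the only vectors with $\phi_z\in\Delta_zK$ and $\hat\phi_x\in\hat\Delta_xK$ for all $z,x$ are $\phi_z=\Delta_z\alpha$, $\alpha\in K$.
\pf These vectors always qualify. It thus suffices to find one choice, with all $\Delta_z$ and $\hat\Delta_x$ invertible, for which there are no others. The map $(\alpha,\alpha')\mapsto\Delta'\alpha+\Delta''\alpha'$ is injective on $K\times K$ when $\Delta'$ and $\Delta''$ project onto the two information sets. Hence $\Delta'K\cap\Delta''K=0$ for generic diagonal $\Delta',\Delta''$. Take
\begin{equation}
\Delta_z=\delta_{z,0}\Delta'+\Delta'',\qquad\hat\Delta_x=\Delta'+2^b\delta_{x,0}\Delta''.
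\end{equation}
After subtracting a vector $(\Delta_z\alpha)_z$ from $\phi$, we may assume $\phi_0=0$. Every $\phi_z$ then lies in $\Delta''K$, so $\hat\phi_x\in\Delta'K\cap\Delta''K=0$ for $x\neq0$. Thus $\phi_z$ does not depend on $z$, and $\phi=0$.\done

\stmt{Lemma 4:} Index the coordinates of $\CC^a$ by $\FF^t$. If $\dim K\leq a/2$ and every translate of an information set of $K$ is an information set, then $K$ has two disjoint information sets.
\pf The information sets are the bases of a matroid of rank $\kappa=\dim K$. By Edmonds' packing theorem~\cite{Edmonds}, two disjoint bases exist if and only if the complement of every set $T$ has rank at least $\kappa-|T|/2$. A random translate of a base meets $T$ in $\kappa|T|/a\leq|T|/2$ points on average, so this condition holds.\done

\subsection{Strictly-complete settings}
\stmt{Theorem 2 (independence of $n$):} Let $t=\lceil\log_2r\rceil+1$ and $n>t$. The settings
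\begin{equation}\label{eq:strict}
\{X,Y,Z\}^t\times\{Z^{n-t},X^{n-t}\}
\end{equation}
are rank-$r$ strictly-complete. Their number is $2\cdot3^t<18\,r^{\log_23}$.
\pf The data determine the blocks $\Psi_z\Psi_z^\dagger$ and $\hat\Psi_x\hat\Psi_x^\dagger$. By positivity, any PSD matrix $\sigma$ with these data has its range in
\begin{equation*}
W=\{\phi:\phi_z\in{\rm ran}\,\Psi_z,\ \hat\phi_x\in{\rm ran}\,\hat\Psi_x\text{ for all }z,x\}.
\end{equation*}
Since $a\geq2r$, there is a rank-$r$ matrix $\Phi\in\CC^{a\times r}$ whose range has two disjoint information sets. For $\Psi_z=\Delta_z\Phi$ with generic $\Delta_z$, all blocks have rank $r$, and $\dim W=r$ by Lemma~3. The same then holds for generic $\Psi$. In that case $W={\rm ran}\,\Psi$, so $\sigma=\Psi G\Psi^\dagger$ for some $r\times r$ matrix $G$. The block $z=0$ forces $G=I$.\done

For $n\leq t$, full tomography uses fewer settings than Eq.~\eqref{eq:strict}. The proof also works with $a+1$ mutually unbiased stabilizer bases on the block, which gives at most $8r$ bases in total. Entangling only $\lceil\log_2r\rceil+1$ qubits is thus enough to escape Theorem~1.

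\subsection{Complete settings}
Let ${\cal G}$ consist of $Z^t$ and the $2t$ settings obtained from it by changing one letter to $X$ or $Y$. The operators measured by ${\cal G}$ span the real space $L$ of Hermitian matrices supported on the diagonal and the edges of the $t$-cube. Its dimension is $(t+1)a$.

\stmt{Theorem 3 (linear cost of completeness):} Let $t=4r-1$ and $n\geq12r$. The $16r-1$ settings
\begin{equation}
\bigl({\cal G}\times\{Z^{n-t},X^{n-t}\}\bigr)\cup\{X^tZ^{n-t}\}
\end{equation}
are rank-$r$ complete.
\pf For $\Phi\in\CC^{a\times r}$, let $L_\Phi=\{\Omega\in L:\Omega\Phi=0\}$, and let $K(\Phi)$ be the common kernel of the matrices in $L_\Phi$.

We first show that, for generic $\Phi$, any $\Phi'\in\CC^{a\times r}$ with the same ${\cal G}$-data has its range in $K(\Phi)$. This is Connelly's stress argument from rigidity theory~\cite{Connelly}. Let $f(\Phi)$ be the orthogonal projection of $\Phi\Phi^\dagger$ onto $L$. The orthogonal complement in $L$ of the image of the derivative $df_\Phi$ is $L_\Phi$. For generic $\Phi$, the point $f(\Phi)$ is a smooth point of the Zariski closure of the image of $f$, and $df_\Phi$ maps onto the tangent space there. If $f(\Phi')=f(\Phi)$, then $df_{\Phi'}$ maps into that tangent space. Hence $L_\Phi\subset L_{\Phi'}$, as required.

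Next we bound the dimension of $K=K(\Phi)$. Counting equations gives $\dim_{\mathbb R}L_\Phi\geq(t+1)a-2ra=2ra$. Let $N(v)$ consist of the vertex $v$ and its $t$ neighbors. Column $v$ of any matrix in the complex span of $L_\Phi$ lies in $K^\perp\cap\CC^{N(v)}$. Writing $\Pi$ for orthogonal projectors, we get
\begin{equation}
2ra\leq\sum_v\tr\bigl(\Pi_{K^\perp}\Pi_{N(v)}\bigr)=4r\dim K^\perp .
\end{equation}
Thus $\dim K\leq a/2$.

Let ${\cal U}$ be the nonempty Zariski-open set on which $\dim L_\Phi$ is minimal and, subject to that, $\dim K(\Phi)$ is minimal. On ${\cal U}$, the projector onto $K(\Phi)$ is a rational function without poles. The set ${\cal U}$ is invariant under invertible diagonal matrices $\Delta$, and $K(\Delta\Phi)=\Delta K(\Phi)$. The same holds for translations of the cube. All generic $\Phi$ give the same collection of information sets, so this collection is translation invariant. By Lemma~4, $K(\Phi)$ has two disjoint information sets for generic $\Phi$.

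Now let $\Psi$ be generic, and let $\sigma\geq0$ have rank $\leq r$ and the same data as $\Psi\Psi^\dagger$. The first step applies to each block. The ranges of both matrices therefore lie in
\begin{equation*}
W=\{\phi:\phi_z\in K(\Psi_z),\ \hat\phi_x\in K(\hat\Psi_x)\text{ for all }z,x\}.
\end{equation*}
It remains to show that the setting $X^tZ^{n-t}$ is injective on Hermitian matrices with range in $W$. This is a rank condition, so it suffices to check it for one $\Psi$ with all $\Psi_z$ and $\hat\Psi_x$ in ${\cal U}$.

Take $\Psi_z=\Delta_z\Phi$ with $\Phi$ and $\Delta_z$ generic. By Lemma~3, a Hermitian matrix with range in $W$ has blocks $\Delta_zG\Delta_{z'}^\dagger$ for some Hermitian $a\times a$ matrix $G$. The setting $X^tZ^{n-t}$ measures $\bra{+}\Delta_zG\Delta_z^\dagger\ket{+}$ for each $z$, where $\ket{+}$ is the uniform superposition. These are the values of the quadratic form $G$ on $2^{n-t}\geq a^2$ generic vectors, and they determine $G$.\done

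\subsection{Pure states}
For $r=1$, Eq.~\eqref{eq:strict} consists of six settings. This number cannot be lowered.

\stmt{Theorem 4 (six settings):} There is a constant $n_0$ such that, for all $n\geq n_0$, the minimal number of settings in a rank-1 strictly-complete family is six.
\medskip

Some restriction on $n$ is needed, since three settings suffice for one qubit. The lower bound is proved in Appendix~\ref{app:five}. Five settings either hide a stabilizer state, or three of them agree on all but a few qubits. In the second case we find an open set of pure states whose data are reproduced by almost completely dephased states.

\section{Summary and Conclusions}\label{sec:concl}
We have studied bounded-rank QST with fixed Pauli settings and a failure set of measure zero. For every $r<2^n$, the minimal size of a strictly-complete family lies between $c\,r\log r$ and $18\,r^{\log_23}$. For pure states of sufficiently many qubits it is six. Completeness costs only ${\cal O}(r)$ settings once $n\geq12r$. For Pauli measurements, excluding the states of higher rank therefore costs an unbounded factor.

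Our lower bounds produce open sets of failing states, but these sets may have very small measure. They do not contradict numerical tests on randomly drawn states. They also use the stabilizer structure, and do not cover product bases along arbitrary axes, such as the random ones of Ref.~\cite{BDK}. Whether such bases can achieve linear scaling is open. So is the true order of growth for Pauli settings.

\appendix

\section{Proof of Lemma 2}\label{app:energy}
We use induction on $n$, allowing repeated settings. The case $n=0$ is clear, and an empty family has $D=\emptyset$.

For a single-qubit Pauli operator $P$, let $D^P$ be the set of $v$ on the first $n-1$ qubits with $v\otimes P\in D$. Let $p_1,p_2,p_3$ be the fractions of settings that end in $X,Y,Z$. Then $D^I$ is the measured set of $m$ settings on $n-1$ qubits, and $D^X,D^Y,D^Z$ are the measured sets of $p_1m,p_2m,p_3m$ settings.

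By H\"older's inequality for the Fourier transforms, four sets $A_1,\ldots,A_4$ contain at most $\prod_i\En(A_i)^{1/4}$ zero-sum quadruples with one entry from each. A zero-sum quadruple in $\FF^2$ consists of four equal elements, two pairs, or four distinct elements. With $a_i=p_i^{0.74}$ and $R=\sum_ia_i^2$, the induction hypothesis gives $\En(D)\leq8^{n-1}m^{2.96}H$, where
\begin{equation}
H=1+6R+R^2+4\sum_{i<j}a_i^2a_j^2+24a_1a_2a_3 .
\end{equation}
We must show $H\leq8$.

Let $u=\sum_{i<j}p_ip_j\leq1/3$. Jensen's inequality gives $R=\sum_ip_i\,p_i^{0.48}\leq(1-2u)^{0.48}$. The binomial series then yields
\begin{equation}
6R\leq6-5.76u-2.99u^2,\qquad R^2\leq1-1.92u .
\end{equation}
Since $p_ip_j\leq1/4$, we have $4\sum_{i<j}a_i^2a_j^2\leq4^{0.52}u\leq2.06u$. Finally, $p_1p_2p_3\leq u^2/3$, and $(3u)^{0.48}\leq0.52+1.44u$ by concavity. Hence
\begin{equation}
24a_1a_2a_3\leq6.3\,u\,(3u)^{0.48}\leq3.28u+9.08u^2 .
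\end{equation}
Adding these bounds gives $H\leq8-2.34u+6.09u^2\leq8$.\done

\section{Proof of Theorem 4}\label{app:five}
We show that five settings, with repetitions allowed, are not rank-1 strictly-complete when $n\geq13^{41}$. We have not tried to optimize this threshold.

\subsection{Removing qubits}
Write the settings as the rows of an array with one column per qubit. The letters in a column may be permuted by a single-qubit Clifford unitary. The {\em type} of a column is the partition of the rows into classes with equal letters. There are $41$ types.

For isotropic $S$, the quotient $S^\perp/S$ is the Pauli space of the logical qubits. The {\em reduction} of a subspace $\Lambda$ is the image of $\Lambda\cap S^\perp$ in it. Suppose $S\cap\Lambda=\{0\}$, and enlarge $S$ by a logical operator outside the reduction of $\Lambda$. Then $S\cap\Lambda=\{0\}$ still holds. Each of the following moves enlarges $S$ in this way for all rows, and leaves an array of reduced settings with one column fewer.

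{\em Deleting.} If a letter is absent from a column, add that single-qubit operator to $S$. The column disappears.

{\em Merging.} If no row has $Z$ in both of two columns, add $ZZ$ to $S$. The logical operators are $Z=ZI\equiv IZ$, $X=XX\equiv YY$ and $Y=XY\equiv YX$. Writing $0,+1,-1$ for $Z,X,Y$, the two columns are replaced by their entrywise product. Five rows cannot show all nine pairs of letters, so any two columns can be merged after relabeling.

For a nonempty proper set $T$ of rows, a {\em $T$-column} is a column of type $\{T,T^c\}$. Merging with a $T$-column can change another column in either of two ways:
\begin{itemize}
\item[(a)] exchange two letters within $T$, using the values $-1$ on $T$ and $+1$ elsewhere;
\item[(b)] overwrite all entries in $T$ by a letter absent from $T$, using the values $0$ on $T$ and $+1$ elsewhere.
\end{itemize}
If $T$ is a part of a nonconstant type, at most two columns of that type produce a $T$-column. For a type with three parts, one places the zeros of the two columns on the two other parts and merges.

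List the multiplicities of the types as $n_1\leq\cdots\leq n_{41}$. Since $n\geq13^{41}$, there is an $i$ with $n_i\geq12(\ell+1)$, where $\ell=n_1+\cdots+n_{i-1}$. Call the types $i,\ldots,41$ {\em frequent}. Let $B$ be the set of qubits of frequent type, and let $A$ be the other $\ell$ qubits. Two settings are {\em close} if they agree on $B$.

\subsection{No three settings are close}
Call a nonempty proper set $T$ {\em available} if $T$ or $T^c$ is a part of a frequent type. Any two settings that are not close are separated by an available set. Set aside two $T$-columns for each available pair $\{T,T^c\}$. This uses at most $12$ columns of each frequent type. Merge the remaining columns, if any, into one column $c$. We claim that $c$ can be made to miss a letter.

Suppose no available set has two elements. The rows whose singletons are not available are then mutually close, so at least three singletons are available. By (a), we can make these three entries equal to a fixed one of the other two.

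Otherwise, say $T=\{4,5\}$ is available. After renumbering, there is an available $T'$ with $T'\cap\{1,2,3\}=\{3\}$. Use (b) and then (a) to make $c_4=c_5=c_1$. If $c_1,c_2,c_3$ are distinct, exchange the letters $c_3$ and $c_2$ within $T'$. This removes the letter $c_3$.

Now delete $c$ and all unused $T$-columns. No qubit remains, so $S$ is hidden and has dimension $n$. Lemma~1 applies with $k=0$.

\subsection{Three settings are close}
Let ${\cal C}$ be a maximal class of at least three mutually close settings. Relabel so that they equal $Z$ on $B$. Let $Z_B\subset V$ be the space of $Z$-strings on $B$, and let $\Pi_z$ be its joint eigenprojectors. If ${\cal C}$ contains all five settings, dephasing $B$ preserves the data, and almost every pure state fails.

Otherwise, call the remaining settings $1$ and $2$, taking them equal if only one remains. For a vector $\psi$, put $J(\psi)={\rm span}\{\Pi_z\psi\}$. We shall construct $\psi$, with all $\Pi_z\psi\neq0$, such that
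\begin{itemize}
\item[(A)] $\bra{\psi}P\ket{\psi}=0$ for all nonidentity $P\in\Lambda_1\cup\Lambda_2$;
\item[(B)] the compressions to $J(\psi)$ of the elements of $\Lambda_1\cup\Lambda_2$ are linearly independent.
\end{itemize}

To see that this suffices, let ${\cal P}=(\Lambda_1\cup\Lambda_2)\setminus Z_B^\perp$. For $\phi$ near $\psi$, consider
\begin{equation}
\sigma=\sum_{z,z'}G_{zz'}\,\Pi_z\ket{\phi}\bra{\phi}\Pi_{z'},
\end{equation}
where $G$ is Hermitian with unit diagonal. Operators in $D\setminus{\cal P}$ are block diagonal, so they have the same expectation in $\sigma$ as in $\phi$. Operators in ${\cal P}$ have zero diagonal blocks, so $(\tr P\sigma)_{P\in{\cal P}}$ is linear in $G-I$. By (B), this linear map is surjective at $\phi=\psi$, and hence has a bounded right inverse nearby. By (A), the target values $\bra{\phi}P\ket{\phi}$ tend to zero as $\phi\to\psi$. For every $\phi$ near $\psi$, some positive definite $G$ therefore matches all the data. The resulting $\sigma$ has rank $2^{|B|}>1$.

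{\em A normal form.} Work with three rows $0,1,2$, where row $0$ is the common restriction of ${\cal C}$ to $B$. Put $b=2\ell+2$. Neither row $1$ nor row $2$ agrees with row $0$ on $B$. So either $\{0\}$ is a part of a frequent type, restricted to these rows, or there are frequent types giving $\{1\}$-columns and $\{2\}$-columns. In the latter case, merging one of each as in (a) gives a $\{0\}$-column.

We can thus produce $\ell+b+1=3(\ell+1)$ columns of this kind within $B$. Merge the rest of $B$ into one column. Use one $\{0\}$-column to make its entries in rows $0$ and $1$ equal, and delete it. If that $\{0\}$-column is not needed, delete it too. The subspace $S$ built so far is supported on $B$ and meets $Z_B$ trivially. Hence $S\cap Z_B^\perp=\{0\}$.

Next, relabel each qubit of $A$ so that rows $1$ and $2$ avoid $Z$ there. Pair it with a $\{0\}$-column relabeled as $(X,Z,Z)$, and add $ZZ$ to $S$. This generator anticommutes with the row-0 operator of that column, so the condition $S\cap Z_B^\perp=\{0\}$ is preserved. Rows $1$ and $2$ agree on the merged qubit, and the reduction of $Z_B$ acts trivially on it.

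We are left with $\ell$ merged qubits, forming a register $A'$, and $b$ further qubits, forming $B'$. After relabeling, both $\Lambda_1$ and $\Lambda_2$ reduce to the $X$-strings on $A'B'$, and $Z_B$ reduces to the $Z$-strings on $B'$.

Since $S\cap Z_B^\perp=\{0\}$, some subspace $Z'\subset Z_B$ is paired nondegenerately with $S$. Then $Z_B=Z'\oplus(Z_B\cap S^\perp)$, and $(S\oplus Z')^\perp$ is naturally isomorphic to $S^\perp/S$. After a Clifford change of frame, the system therefore consists of a register $O$ together with $A'B'$. In this frame $S$ is the space of $X$-strings on $O$, and $Z_B$ is the space of $Z$-strings on $OB'$.

{\em The state.} In this frame, take $\psi=\ket{+}_O\otimes\chi$, where $\chi$ has amplitudes $e^{\ii\theta(\alpha,x)}$ in the $X$ basis of $A'B'$. Here $\alpha\in\FF^\ell$ and $x\in\FF^b$. An operator outside $S^\perp$ has zero expectation in $\psi$. A nonidentity element of $\Lambda_i\cap S^\perp$ is not in $S$, so it is an $X$-string acting nontrivially on $A'B'$. Its expectation also vanishes. This proves (A).

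Up to normalization, the components of $\chi$ along the $Z$ basis of $B'$ are
\begin{equation}
\chi_z(\alpha)=\sum_x(-1)^{x\cdot z}e^{\ii\theta(\alpha,x)}.
\end{equation}
For almost all $\theta$ these vectors are nonzero, and $J(\psi)$ is the tensor product of the whole space of $O$ with $J'={\rm span}\{\chi_z\otimes\ket{z}\}$.

Group the elements of $\Lambda_1\cup\Lambda_2$ by their factor on $O$. Different groups are independent. Two elements of $\Lambda_i$ in the same group differ by an $X$-string on $A'B'$. So (B) follows if, for any $y_1,y_2\in\FF^b$, the operators $P\otimes X^sZ^y$ have independent compressions to $J'$. Here $P$ runs over the Pauli operators on $A'$, $s\in\FF^b$, and $y\in\{y_1,y_2\}$.

Different values of $s$ occupy different matrix entries. For fixed $s$, a linear relation gives matrices $M_1,M_2$ on $A'$ with
\begin{equation}\label{eq:rel}
\chi_{z+s}^\dagger\bigl[(-1)^{y_1\cdot z}M_1+(-1)^{y_2\cdot z}M_2\bigr]\chi_z=0
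\end{equation}
for all $z$, where $M_2=0$ if $y_1=y_2$. We claim that, for almost all $\theta$ and every affine hyperplane $E\subset\FF^b$, the matrices $\chi_z\chi_{z+s}^\dagger$ with $z\in E$ span all matrices on $A'$. Equation~\eqref{eq:rel} then forces $M_1=M_2=0$, which proves (B).

To prove the claim, note that $|E|=2\cdot4^\ell$. Choose $4^\ell$ points $z\in E$ such that the sets $\{z,z+s\}$ are disjoint, and let $T$ be the union of these sets. The corresponding matrices span for generic values of $(\chi_z)_{z\in T}$.

Since $|T|\leq2^{b-1}$, Lemma~4 gives two disjoint information sets for the span of the characters $x\mapsto(-1)^{x\cdot z}$, $z\in T$. For every $\alpha$, set $\theta(\alpha,x)=0$ on the first of them and $\pi/2$ on the second. At this point the real derivative of $\theta\mapsto(\chi_z)_{z\in T}$ is surjective. The image of the map thus contains an open set, and the spanning condition holds for some $\theta$. By analyticity it holds for almost all $\theta$, simultaneously for the finitely many $s$ and $E$.\done

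\end{document}
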